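# A SHORT PROOF OF THE CONVERGENCE OF RESTRICTED ADDITIVE SCHWARZ METHODS FOR M-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frommer and Szyld [*SIAM J. Numer. Anal.*, 39 (2001), pp. 463–479] proved that, for a nonsingular M-matrix and any overlap, the restricted additive Schwarz (RAS) method defines a convergent weak nonnegative splitting of the first type. We prove this theorem directly from the definition of an M-matrix, by taking the componentwise maximum of the local solutions. One short lemma gives the solvability of the local problems, the nonnegativity of the splitting, and convergence. The proof needs no auxiliary splittings, norms, series, or Perron–Frobenius theory. The same lemma covers weighted variants and convergence for H-matrices. For M-matrices with $\delta$ full layers of overlap in the matrix graph, it also bounds the spectral radius by the $(\delta+1)$st power of that of the Jacobi iteration.

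**Key words.** restricted additive Schwarz methods, domain decomposition, M-matrices, nonnegative splittings, maximum principle

**AMS subject classifications.** 65F10, 65F35, 65M55

## 1. Introduction

In this paper we give an elementary convergence proof for the *restricted additive Schwarz (RAS) method* of Cai and Sarkis [3]. The method solves local problems on overlapping sets of variables and keeps each local solution only on one part of a nonoverlapping partition. The central theorem of Frommer and Szyld [10, Theorem 4.4] states that, for a nonsingular M-matrix, the RAS preconditioner and iteration matrix are nonnegative and the iteration converges without damping. A very similar result for multisplittings is due to Frommer and Pohl [8, Theorem 2.1].

The proof in [10] has three ingredients. The preconditioner is first rewritten as a multisplitting with auxiliary $n\times n$ matrices. Inheritance properties of M-matrices [2, 16] then show that these matrices have nonnegative inverses. Finally, the convergence theorem for weak regular splittings [13, 2.4.17] is applied. The shortest alternative we know follows [1, 9]. It quotes the fact that principal submatrices of M-matrices are M-matrices, deduces that the iteration matrix $T$ is nonnegative, constructs a vector $w>0$ with $Tw<w$, and concludes with a weighted max norm. Both routes need one argument for the local inverses and another for convergence.

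Our proof needs only one. We consider all local solutions at once and show that their componentwise maximum $m$, taken together with the zero vector, satisfies $Am\le0$. This forces $m\le0$. The argument, Lemma 3.1, uses each of the two defining properties of an M-matrix once. The local inverses, the signs, and the spectral radius are then handled by three choices of vectors in this lemma. No result on M-matrices, nonnegative matrices, or splittings is quoted.

The underlying ideas have a long history. That a maximum of subsolutions is a subsolution is the basis of Perron's method [14]; for matrices with nonpositive off-diagonal entries it belongs to the least element theory of Cottle and Veinott [4]. Lions [12] analyzed continuous Schwarz methods through order properties, and the maximum principle is applied to moduli of subdomain errors in [5]. The description of RAS by local Dirichlet problems is also known; see [6, 11]. Our contribution is to apply the subsolution argument across subdomains, so that it excludes eigenvalues of modulus at least one and proves the rest of the theorem as well. We have not found this proof in the literature.

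Section 2 fixes the notation. The lemma is in section 3 and the theorem in section 4, which completes the proof. The last two sections apply the lemma to the effect of overlap (section 5) and to variants of RAS (section 6).

## 2. The algebraic setting

We consider $Ax=b$ with $A=(a_{kl})\in\mathbb R^{n\times n}$. Let $S_{1,0},\dots,S_{p,0}$ be a partition of $\{1,\dots,n\}$ into nonempty sets, and let

$$S_{i,0}\subseteq S_i\subseteq\{1,\dots,n\},\qquad i=1,\dots,p .$$

The sets $S_i$ are otherwise arbitrary. In particular, they may be the sets $S_{i,\delta}$ of [10] for any $\delta\ge0$.

Let $R_i$ consist of the rows of the identity with indices in $S_i$, and put $A_i=R_iAR_i^T$. Let $E_i$ be the diagonal matrix with ones in the positions $S_{i,0}$ and zeros elsewhere, so that $\sum_iE_i=I$. If the $A_i$ are nonsingular, the RAS preconditioner and iteration matrix are

$$B=\sum_{i=1}^pE_iR_i^TA_i^{-1}R_i,\qquad T=I-BA. \tag{2.1}$$

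The matrix $B$ is denoted $M_{RAS,\delta}^{-1}$ in [10].

The *local solutions* for the data $(x,b)$ are the vectors

$$u^i=x+R_i^TA_i^{-1}R_i(b-Ax),\qquad i=1,\dots,p.$$

They satisfy

$$Au^i=b\ \text{ on }S_i,\qquad u^i=x\ \text{ off }S_i,\qquad \sum_{i=1}^pE_iu^i=Tx+Bb. \tag{2.2}$$

Indeed, multiplying the definition by $R_iA$ gives the first relation. The second holds because vectors in the range of $R_i^T$ vanish off $S_i$, and the third follows from $\sum_iE_i=I$. Here a relation holds "on $S_i$" if it holds in the components $k\in S_i$, and "off $S_i$" if it holds in the remaining ones. Inequalities, maxima, and absolute values are understood componentwise.

## 3. A maximum principle for the local solutions

As in [10], $A$ is a *nonsingular M-matrix* if $a_{kl}\le0$ for $k\ne l$ and $A^{-1}\ge O$.

**Lemma 3.1.** *Let $A$ be a nonsingular M-matrix, let $u^1,\dots,u^p\in\mathbb R^n$, and put $y=\sum_iE_iu^i$. Assume that for every $i$*

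$$Au^i\le0\ \text{ on }S_i,\qquad u^i\le\max(0,y)\ \text{ off }S_i. \tag{3.1}$$

*Then all the $u^i$, and hence $y$, are nonpositive.*

*Proof.* Let $m=\max(0,u^1,\dots,u^p)$ and fix an index $k$. We have $y_k=u^j_k$ for some $j$ with $k\in S_j$. By the second condition in (3.1), the vectors $u^i$ with $k\notin S_i$ can therefore be omitted from the maximum defining $m_k$. Thus $m_k=v_k$, where $v$ is either the zero vector or some $u^i$ with $k\in S_i$. In both cases $v\le m$ and $(Av)_k\le0$, so

$$(Am)_k=(Av)_k+\sum_{l\ne k}a_{kl}(m_l-v_l)\le0 .$$

Hence $Am\le0$, and $m=A^{-1}(Am)\le0$. ∎

## 4. Convergence of the RAS iteration

We first recall the terminology of [10]. A splitting $A=M-N$ with $M$ nonsingular is *weak nonnegative of the first type* if $M^{-1}\ge O$ and $M^{-1}N\ge O$. It is *weak nonnegative of the second type* if $M^{-1}\ge O$ and $NM^{-1}\ge O$.

The following is [10, Theorem 4.4], together with the nonsingularity assertions implicit in its statement.

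**Theorem 4.1.** *Let $A$ be a nonsingular M-matrix. For every choice of the sets $S_i\supseteq S_{i,0}$, the matrices $A_i$ and $B$ are nonsingular, and*

$$B\ge O,\qquad T\ge O,\qquad\rho(T)<1 .$$

*Thus the RAS splitting $A=M-N$, with $M=B^{-1}$, is weak nonnegative of the first type and convergent.*

*Proof.* We apply Lemma 3.1 three times.

(i) *The local matrices.* Let $A_iz=0$. The vectors $u^i=R_i^Tz$ and $u^j=0$, $j\ne i$, satisfy (3.1), so $z\le0$. The same applies to $-z$. Hence $z=0$, and $A_i$ is nonsingular.

(ii) *The signs.* Let $x\le0$ and $b\le0$. By (2.2), the local solutions for $(x,b)$ satisfy (3.1), so $Tx+Bb\le0$. Taking $b=0$ shows that $T\ge O$, and taking $x=0$ shows that $B\ge O$.

(iii) *The spectral radius.* Let $Tz=\lambda z$ with $z\in\mathbb C^n$ and $|\lambda|\ge1$. Since $T\ge O$,

$$|z|\le|Tz|\le T|z| .$$

By (2.2), the local solutions for $(|z|,0)$ therefore satisfy (3.1), with $y=T|z|$. Hence $|z|\le y\le0$, that is, $z=0$. This proves $\rho(T)<1$.

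Finally, $BA=I-T$ is nonsingular by (iii). So $M=B^{-1}$ exists, and $M^{-1}N=I-BA=T$. ∎

## 5. Overlap and the rate of convergence

For positive definite systems, Shin, Zavala, and Anitescu [15] obtained convergence bounds that decay exponentially with the overlap. For M-matrices, which need not be symmetric, Lemma 3.1 gives such a bound with constant one.

Let $D=\operatorname{diag}(A)$, $C=D-A=(c_{kl})$, and $J=D^{-1}C$. The Jacobi matrix $J$ is the RAS iteration matrix for singletons without overlap. For a nonsingular M-matrix, Theorem 4.1 therefore gives $D^{-1}\ge O$, $J\ge O$, and $\rho(J)<1$.

**Theorem 5.1.** *Let $A$ be a nonsingular M-matrix and $\delta\ge0$ an integer. Assume that each $S_i$ contains all indices within distance $\delta$ of $S_{i,0}$ in the undirected graph of $A$. Then*

$$\rho(T)\le\rho(J)^{\delta+1}. \tag{5.1}$$

*Proof.* Fix $\mu$ with $\rho(J)<\mu<1$. The matrix $K=\mu D-C$ is a nonsingular M-matrix, since $C\ge O$ and $K^{-1}=\sum_{t\ge0}\mu^{-t-1}J^tD^{-1}\ge O$.

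Let $Tz=\lambda z$ with $|\lambda|\ge\mu^{\delta+1}$, and let $u^i$ be the (complex) local solutions for $(z,0)$. Define

$$d_i(k)=\min\{\operatorname{dist}(k,S_{i,0}),\,\delta+1\},\qquad v^i_k=\mu^{d_i(k)}|u^i_k| .$$

Since $d_i=0$ on $S_{i,0}$, we have $y:=\sum_iE_iv^i=|\lambda||z|$. Off $S_i$ we have $v^i=\mu^{\delta+1}|z|\le y$. For $k\in S_i$ we have $a_{kk}u^i_k=\sum_lc_{kl}u^i_l$, and $d_i(l)\le d_i(k)+1$ whenever $c_{kl}\ne0$. Therefore

$$\mu a_{kk}v^i_k\le\sum_lc_{kl}\,\mu^{d_i(k)+1}|u^i_l|\le\sum_lc_{kl}v^i_l ,$$

that is, $Kv^i\le0$ on $S_i$. Lemma 3.1, applied to $K$, gives $y\le0$, so $z=0$. Thus $\rho(T)<\mu^{\delta+1}$, and we let $\mu$ decrease to $\rho(J)$. ∎

*Example* 5.2. Equality can hold in (5.1) for every $\delta$. Let $n\ge2\delta+2$, $0<\gamma<1$, and $A=I-\gamma P$, where $(Px)_k=x_{k+1}$ with indices taken modulo $n$. Choose $S_{i,0}=\{i\}$ and $S_i=\{i-\delta,\dots,i+\delta\}$. For $b=0$, (2.2) gives $u^i_i=\gamma^{\delta+1}x_{i+\delta+1}$. Hence $T=(\gamma P)^{\delta+1}=J^{\delta+1}$.

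## 6. RAS variants and H-matrices

We end by recovering the convergence results of [10, Theorems 6.2(i)–(ii) and 6.4] and the extension to H-matrices indicated in [10]. Throughout this section the $E_i$ may be any nonnegative diagonal matrices such that $E_i$ vanishes off $S_i$ and $\sum_iE_i=I$. Then (2.1) includes the weighted method WRAS. The preconditioner

$$\widehat B=\sum_{i=1}^pR_i^TA_i^{-1}R_iE_i$$

includes the methods with harmonic extension, ASH and WASH.

**Theorem 6.1.** *Let $A$ be a nonsingular M-matrix. Then Lemma 3.1 and Theorem 4.1 hold for these weights. Moreover, $\widehat B$ is nonsingular, and the splitting with $M=\widehat B^{-1}$ is weak nonnegative of the second type and convergent.*

*Proof.* In the proof of Lemma 3.1, $y_k$ is now a convex combination of the $u^j_k$ with $k\in S_j$. Hence $y_k\le u^j_k$ for one such $j$, which is all that was needed. The relations (2.2) and the proof of Theorem 4.1 are unchanged.

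Next, $\widehat B^T$ is the preconditioner (2.1) for the nonsingular M-matrix $A^T$. So $\widehat B$ is nonsingular and nonnegative, and $NM^{-1}=I-A\widehat B$ is nonnegative with spectral radius less than one. The iteration matrix $I-\widehat BA$ is similar to $I-A\widehat B$. ∎

The *comparison matrix* $\langle A\rangle$ has diagonal entries $|a_{kk}|$ and off-diagonal entries $-|a_{kl}|$. One calls $A$ an *H-matrix* if $\langle A\rangle$ is a nonsingular M-matrix; see, e.g., [7].

**Theorem 6.2.** *If $A$ is an H-matrix, then the $A_i$ are nonsingular and $\rho(T)<1$.*

*Proof.* By the triangle inequality, $(Au)_k=0$ implies $(\langle A\rangle|u|)_k\le0$. If $A_iz=0$, then Lemma 3.1, applied to $\langle A\rangle$ with $u^i=|R_i^Tz|$ and $u^j=0$ for $j\ne i$, gives $z=0$.

Now let $Tz=\lambda z$ with $|\lambda|\ge1$, and let $u^i$ be the local solutions for $(z,0)$. On $S_i$ we have $\langle A\rangle|u^i|\le0$, and off $S_i$ we have

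$$|u^i|=|z|\le|Tz|\le\sum_jE_j|u^j| .$$

Lemma 3.1, applied to $\langle A\rangle$ and the vectors $|u^i|$, shows that all $u^i$ vanish. Hence $\lambda z=\sum_iE_iu^i=0$, and $z=0$. ∎
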